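\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\subjectto}{subject\;to}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\st}{\le_{\mathrm{st}}}

\title{The Optimal Gain over Least Squares in Contextually Supervised Source Separation, with No Loss at Any Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wytock and Kolter bounded the error with which least squares recovers one source from a sum of sources with known contextual features. We determine, for every design, how much of this error can be removed near a reference parameter by an estimator that is never worse than least squares, at any parameter or any confidence level. The smallest attainable error is given by an explicit convex program. Its value is an exact lower bound, and it is attained up to an arbitrarily small fraction of the least-squares risk and a dimension-free remainder, without knowledge of the noise level. In particular, all directions whose error variance is at most a fraction $\beta$ of the largest can be dropped from the recovery bound, at the price of a term for the distance to the reference, whenever $\beta<0.7153\ldots$. This constant is sharp.
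\end{abstract}

\section{Introduction}

We study \emph{contextually supervised source separation}, introduced by Wytock and Kolter \cite{wk}. One observes $T$ readings of a sum of signals, each a noisy linear function of its own features, and wants to recover the individual signals. Their main theorem concerns least squares under Gaussian noise. For a source with $n_i$ features, it bounds the mean squared error by $4\sigma^2n_i\rho_i\log(1/\delta)/T$ with probability $1-\delta$, for $\delta\le0.1$. Here $\rho_i$ measures how strongly these features are confounded with those of the other sources.

Least squares is minimax at each confidence level, so its error cannot be reduced uniformly in the parameter. Often, however, a reference value is available, such as the coefficients of a typical home in energy disaggregation. Shrinking toward a good reference can remove most of the error. The danger is that shrinkage also makes large errors more likely when the reference is poor. We therefore require the error to be \emph{stochastically} no larger than that of least squares for every parameter. Such an estimator inherits every upper bound on the moments and quantiles of the least-squares error, and the question is how much it can gain.

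Our contributions are 1) a convex program that gives, for every design, the smallest error attainable at the reference under this requirement, up to lower-order terms; 2) an estimator that attains this value, with a high-probability bound valid for all parameters; and 3) a sharp threshold below which the dependence on the number of features disappears from that bound.

\section{Related work}

The least-squares error is a Gaussian quadratic form. Standard tail bounds \cite{lm,hkz} replace $n_i\rho_i\log(1/\delta)$ by a multiple of $H+\rho_i\log(1/\delta)$, where $\sigma^2H$ is the expected squared error. By Anderson's lemma \cite{anderson}, no estimator has smaller worst-case quantiles. Shrinkage \cite{js}, and its blockwise form for unequal variances \cite{ct}, gives large gains near a reference, but the guarantees are for expected loss. Hwang and Casella \cite{hc} improve coverage at one prescribed radius.

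The criterion we use is Hwang's \emph{universal domination} \cite{hwang}; see also \cite{mt}. The closest earlier work is by Brown and Hwang \cite{bh}. They proved that least squares cannot be improved in this sense when its error covariance is spherical, and that it can be improved for certain nonspherical covariances in high enough dimension. Those results concern the existence of an improvement. To our knowledge its optimal size was not known. Doing well at a point subject to a global constraint on \emph{expected} loss is a classical problem \cite{hl,bickel,bl}, and our lower bound is a change-of-measure argument in that tradition.

Two further ideas come from elsewhere. Switching estimators according to a test is the device behind Hodges' estimator and preliminary-test estimators. That independent noise can create stochastic dominance, and that moment generating functions govern when it does, is the theme of \cite{pst,mpst}. There the noise may be chosen to suit the two distributions being compared. Here it is a single given $\chi^2_1$ variable, which has to work for all parameters at once.

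\section{Optimization formulation}

As in \cite{wk}, the sources are $y_i=X_i\theta_i^\star+w_i$ for $i=1,\dots,k$, with $X_i\in\R^{T\times n_i}$ and independent $w_i\sim\cN(0,\sigma_i^2I)$. We observe
\[
\bar y=\sum_i y_i\sim\cN(X\theta^\star,\sigma^2I),\qquad \sigma^2=\sum_i\sigma_i^2>0,
\]
where $X=[X_1\cdots X_k]\in\R^{T\times n}$ has full column rank. Let $\hat\theta$ be the least-squares estimator. We write $\|\cdot\|$ for the Euclidean norm, and $\mathrm{RMSE}(X_i\tilde\theta_i)=\|X_i(\tilde\theta_i-\theta_i^\star)\|/\sqrt T$.

Fix a source $i$ and put $p=n_i$. Let $\lambda_1\ge\dots\ge\lambda_p>0$ be the eigenvalues of $X_i^TX_i(X^TX)^{-1}_{ii}$, where $(X^TX)^{-1}_{ii}$ is the $i$th diagonal block of the inverse. Set
\[
\rho_i=\lambda_1,\qquad H=\sum_j\lambda_j,\qquad H_\beta=\sum_{j:\,\lambda_j>\beta\rho_i}\lambda_j .
\]
We write $Y\st Y'$ if $P(Y>t)\le P(Y'>t)$ for all $t$. An estimator $\tilde\theta_i$ is \emph{safe} if
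\[
\mathrm{RMSE}(X_i\tilde\theta_i)\st\mathrm{RMSE}(X_i\hat\theta_i)\qquad\text{for all }\theta^\star\text{ and }\sigma.
\]

For $0\le x<1$ and $m\in\R$, write $\omega=x/(1-x)$ and define
\begin{align*}
h(x,m)&=\big(\omega m^2-x(1-m)^2\big)_+,\\
f(x,m)&=x(1-m)^2+h(x,m)-\log(1+h(x,m)),\\
\psi(x,m)&=f(x,m)+\log(1-x).
\end{align*}
Let $V$ be the value of the problem
\begin{equation}\label{eq-opt}
\begin{split}
\minimize_{m\in[0,1]^p}\;\;&\sum_j\lambda_j(1-m_j)^2\\
\subjectto\;\;&\sum_j\psi(b\lambda_j,m_j)\le0\quad\text{for all }0<b<1/\rho_i.
\end{split}
\end{equation}
The variable $m_j$ is the fraction by which direction $j$ is shrunk. The constraints limit the effect of this shrinkage on the exponential moments of the error at other parameters.

The function $h$ is convex in $m$, and $v\mapsto v-\log(1+v)$ is convex and increasing on $[0,\infty)$, so \eqref{eq-opt} is a convex problem. Its feasible set is compact, and contains $0$ because $\psi(x,0)=x+\log(1-x)\le-x^2/2$. Hence the minimum is attained and $V\le H$. We will use the identity
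\begin{equation}\label{eq-id}
1+\omega m^2-x(1-m)^2=(1-x)(1+\omega m)^2.
\end{equation}
For $m\ge0$ it gives
\begin{equation}\label{eq-psi}
\psi(x,m)\le\omega m^2-2\log(1+\omega m),\quad\text{with equality if }(1+\omega m)^2\ge1+\omega.
\end{equation}
In particular $\psi(x,1)=\omega-2\log(1+\omega)$. This convex function of $\omega$ vanishes at $0$ and at $\omega^\star=2.5128\ldots$. We set
\[
\beta^\star=\frac{\omega^\star}{1+\omega^\star}=0.7153\ldots.
\]

\section{Theoretical analysis}

Fix any reference $\theta^0\in\R^n$, and let $\Delta=\|X_i(\theta_i^\star-\theta_i^0)\|$.

\begin{theorem}\label{thm}
\begin{enumerate}
\item[(a)] For every $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\varepsilon$, with the following property. If $T-n\ge Cn_i$, there is a safe estimator $\tilde\theta_i$, computed from $X$, $\bar y$ and $\theta^0$, such that for all $\theta^\star$, $\sigma$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
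\begin{equation}\label{eq-main}
\mathrm{RMSE}(X_i\tilde\theta_i)\le\sigma\sqrt{\frac{V+\varepsilon H}{T}}+C\,\frac{\Delta+\sigma\sqrt{\rho_i\log(2/\delta)}}{\sqrt T}.
\end{equation}
\item[(b)] For every $\beta\in(0,\beta^\star)$, the same statement holds with $H_\beta$ in place of $V+\varepsilon H$, and with $C$ depending only on $\beta$. It is false for every $\beta\in(\beta^\star,1)$.
\item[(c)] Every safe estimator satisfies
\[
\E\|X_i(\tilde\theta_i-\theta_i^\star)\|^2\ge\sigma^2V\qquad\text{at }\theta^\star=\theta^0.
\]
This holds even if $\sigma$ is known and the estimator is randomized.
\end{enumerate}
\end{theorem}

Being safe, the estimators in (a) and (b) satisfy both upper bounds of \cite[Theorem 1]{wk} and their refinements from \cite{lm,hkz}, whatever the reference. The bound \eqref{eq-main} holds in addition, and one estimator serves all $\delta$. Integrating \eqref{eq-main} and adjusting $\varepsilon$, we obtain for every design with $T-n\ge C_\varepsilon n_i$
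\[
\sigma^2V\;\le\;\inf_{\tilde\theta_i\text{ safe}}\E_{\theta^0}\|X_i(\tilde\theta_i-\theta^0_i)\|^2\;\le\;\sigma^2(V+\varepsilon H+C_\varepsilon\rho_i).
\]
So when the effective dimension $H/\rho_i$ is large, $V/H$ is the fraction of the least-squares risk that cannot be removed safely. By (b), the gain can be a factor of order $n_i$.

The condition $T-n\ge Cn_i$ holds in the large-$T$ regime of \cite{wk}. It only supplies pure noise variables, and can be dropped if $\sigma$ is known and randomization is allowed.

\subsection{Proofs}

The upper bounds combine two estimators. A \emph{mild} one shrinks very little, and gains a small amount of probability at every radius and every parameter (Lemmas \ref{lem-local} and \ref{lem-mild}). A \emph{linear} one shrinks by a nearly optimal solution of \eqref{eq-opt}, and is used only when the data look typical of the reference. The constraints of \eqref{eq-opt} ensure that the mild gain pays for the harm done by switching (Lemma \ref{lem-switch}). The lower bound shows that these constraints are necessary.

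We first change coordinates. Write $X_i(X^TX)^{-1}_{ii}X_i^T=O\Lambda O^T$, where $\Lambda=\diag(\lambda_j)$ and the columns of $O$ are an orthonormal basis of the range of $X_i$. Put
\[
z=O^TX_i(\hat\theta_i-\theta_i^0),\qquad\mu=O^TX_i(\theta^\star_i-\theta_i^0),\qquad u=z-\mu\sim\cN(0,\sigma^2\Lambda).
\]
Estimating $X_i\theta_i^\star$ is isometric to estimating $\mu$. Least squares is $z$, and $\|\mu\|=\Delta$. The coordinates of $\bar y$ orthogonal to the range of $X$ give $T-n$ independent $\cN(0,\sigma^2)$ \emph{auxiliary variables}, independent of $z$.

We use Gaussian concentration in the following form. If $u$ is centered Gaussian with covariance at most $I$, and a seminorm satisfies $|\cdot|\le a\|\cdot\|$, then $P(|u|>(\E|u|^2)^{1/2}+ay)\le e^{-y^2/2}$ for $y\ge0$.

Throughout, $\xi$ is an independent standard normal variable, $q(t)=(2\pi t)^{-1/2}e^{-t/2}$ is the density of $\xi^2$, and $S(t)=P(\xi^2>t)$. For $t,y\ge0$ we have $S(t)\asymp(1+t)^{-1/2}e^{-t/2}$ and $1+t\le(1+y)(1+(t-y)_+)$. Hence
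\begin{equation}\label{eq-shift}
S(t-y)\le C\,S(t)(1+y)^{1/2}e^{y/2}.
\end{equation}
In the three lemmas $\ell\in(0,1/4]$ is fixed, and $c,C$ are positive constants depending only on $\ell$. For $K,L>0$ define
\[
g_L(z)=K^{-3}\big(1+\|z\|^2/L^2\big)^{-2}z.
\]

\begin{lemma}\label{lem-local}
There is $K=K(\ell)\ge100$ with the following property. Let $d\ge K$, let $u\sim\cN(0,\Lambda)$ in $\R^d$ with all eigenvalues in $[\ell,1-\ell]$, and let $\mu\in\R^d$ and $L>0$. Put $\tau^2=L^2+\|\mu\|^2$ and $\kappa=K^{-3}L^4/\tau^4$. If
\begin{equation}\label{eq-cond}
\tau^2\ge Kd,\qquad\kappa\|\mu\|^2\le d/K,\qquad\kappa\ge e^{-\tau},
\end{equation}
then $\|u-g_L(\mu+u)\|^2+\xi^2\st(1-\kappa/2)\|u\|^2+\xi^2$.
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $K$, which is taken large. Write $g=g_L$ and $Z=\|u-g(\mu+u)\|^2$.

\emph{Step 1: a quadratic upper bound.} We have
\[
\nabla g(z)=\frac{K^{-3}L^4}{(L^2+\|z\|^2)^2}\Big(I-\frac{4zz^T}{L^2+\|z\|^2}\Big).
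\]
So $g$ is $3K^{-3}$-Lipschitz, and its second derivative has norm at most $CK^{-3}L^4(L^2+\|z\|^2)^{-5/2}$. For a small absolute constant $c_0$ and $R=c_0\tau$, it follows that $\nabla g(\mu+u)$ is within $\kappa/10$ of $\nabla g(\mu)$ in operator norm when $\|u\|\le R$.

The contraction $u\mapsto g(\mu+u)$ has a fixed point $u_0$ with $\|u_0\|\le2\|g(\mu)\|=2\kappa\|\mu\|$. Thus $\|u_0\|^2\le4\kappa d/K$ and $\|u_0\|\le2K^{-3}\tau\le R/2$.

Write $\mu=\|\mu\|e$ with $\|e\|=1$. For $\|u\|\le R$ we have $u-g(\mu+u)=(I-G)(u-u_0)$, where $G$ is the average of $\nabla g$ over the segment from $\mu+u_0$ to $\mu+u$. This matrix is symmetric, has norm at most $4\kappa$, and satisfies $G\succeq\kappa(0.9I-4ee^T)$. Therefore $(I-G)^2\preceq\Pi:=(1-\kappa)I+8\kappa ee^T$, and
\begin{equation}\label{eq-quad}
Z\le Q_1:=(u-u_0)^T\Pi(u-u_0)\qquad\text{if }\|u\|\le R.
\end{equation}
If $\|u\|>R$, the global Lipschitz bound gives $Z\le(1+3K^{-3})^2\|u-u_0\|^2\le(1+\ell/4)\|u\|^2$.

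\emph{Step 2: comparing $Q_1$ with $Q_0=(1-\kappa/2)\|u\|^2$.} The variable $Q_1$ is a sum of squares of independent $\cN(r_j,\lambda_j')$ variables with $\sum r_j^2\le8\kappa d/K$. The $\lambda_j'$ are the eigenvalues of $\Lambda^{1/2}\Pi\Lambda^{1/2}$. By Weyl's monotonicity theorem, the numbers $\lambda_j'-(1-\kappa)\lambda_j$ are nonnegative, and by taking traces their sum is at most $8\kappa$.

For $Y\sim\cN(r,\lambda)$ and $\vartheta>0$, direct integration gives
\begin{equation}\label{eq-levy}
\E e^{-\vartheta Y^2}=\exp\Big(-\vartheta\int_0^\infty e^{-\vartheta x}\nu(x)\,dx\Big),\qquad
\nu(x)=\int_0^\lambda\frac{e^{-x/2v}}{2v}\,dv+\frac{r^2}{2\lambda}e^{-x/2\lambda}.
\end{equation}
By the L\'evy--Khintchine formula \cite{sato}, every nonnegative, nonincreasing, integrable $\nu$ defines in this way the Laplace transform of a nonnegative variable with mean $\int\nu$. Let $\nu_0,\nu_1$ be the functions for $Q_0,Q_1$, obtained by summing over coordinates. For $0\le\alpha\le1$, let $Q_\alpha$ correspond to $(1-\alpha)\nu_0+\alpha\nu_1$. Then $\E Q_\alpha\le2d$, and
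\begin{equation}\label{eq-interp}
P(Q_1+\xi^2\le t)-P(Q_0+\xi^2\le t)=\int_0^1\E\big[(q*(\nu_0-\nu_1))(t-Q_\alpha)\big]\,d\alpha,
\end{equation}
where functions are extended by zero to negative arguments. Indeed, both sides are bounded and continuous in $t$. Their Laplace transforms agree, as one sees by differentiating $\vartheta^{-1}\E e^{-\vartheta(Q_\alpha+\xi^2)}$ in $\alpha$.

Put $a(t)=\min(1,\sqrt t)S(t)$. Uniformly in $t>0$ and $v\in[\ell/2,1-\ell/2]$,
\[
\int_0^tq(t-x)e^{-x/2v}\,dx=\frac{e^{-t/2}}{\sqrt{2\pi}}\int_0^t\frac{e^{-(1/v-1)x/2}}{\sqrt{t-x}}\,dx\asymp a(t),
\]
by splitting the integral at $t/2$. Now pass from $Q_0$ to $Q_1$ by lowering each variance to $(1-\kappa)\lambda_j$, raising it to $\lambda'_j$, and adding the means. The three changes give
\[
q*(\nu_0-\nu_1)\ge\big(c\kappa d-C\kappa-C\kappa d/K\big)a\ge\kappa a.
\]
So \eqref{eq-interp} is nonnegative. For $t\ge8d$ it is at least $\kappa S(t)/2$, because $P(Q_\alpha\le t/2)\ge1/2$.

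\emph{Step 3: the region $\|u\|>R$.} By \eqref{eq-quad}, the event $Q_1+\xi^2\le t<Z+\xi^2$ forces $\|u\|>R$, and hence $t\ge R^2/8\ge8d$. By \eqref{eq-shift}, its probability is at most
\[
CS(t)\,\E\big[e^{(1+\ell/2)\|u\|^2/2};\|u\|>R\big]\le CS(t)e^{-\ell R^2/4}\ell^{-d}\le\tfrac12e^{-\tau}S(t)\le\tfrac12\kappa S(t).
\]
The gain from Step 2 covers this loss.
\end{proof}

We now fix this $K$ and let the scale $L$ be estimated.

\begin{lemma}\label{lem-mild}
Let $d,u,\mu$ be as in Lemma \ref{lem-local}, without assuming \eqref{eq-cond}. Let $s^2\sim\chi^2_N/N$ be independent of $u$, with $N\ge Cd$. Put
\[
L^2=4Ks^2d,\qquad\gamma=\tfrac12K^{-3}(1+\|\mu\|^2/d)^{-2},\qquad F_v(t)=P\big((1-v)\|u\|^2+\xi^2\le t\big).
\]
Then for all $t>0$,
\[
P\big(\|u-g_L(\mu+u)\|^2+\xi^2\le t\big)\ge\tfrac12\big(F_0(t)+F_\gamma(t)\big).
\]
\end{lemma}

\begin{proof}
Condition on $s$, and write $F(t\mid s)$ for the conditional probability on the left.

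If $s\in[1/2,2]$, then $\tau^2\ge Kd$, $\kappa\|\mu\|^2\le K^{-3}L^2/4\le d/K$ and $\kappa\ge\tau^{-4}$. Since $\tau\ge K$, \eqref{eq-cond} holds. Also $\kappa\ge2\gamma$, so $F(t\mid s)\ge F_\gamma(t)$. This case has probability at least $3/4$.

If $\|\mu\|^2\ge K(s^4+s^{-2})d$, then \eqref{eq-cond} holds as well, because $\kappa=16s^4d^2/(K\tau^4)$ satisfies $\kappa\|\mu\|^2\le d/K$ and $\kappa\ge\tau^{-8}$. So $F(t\mid s)\ge F_0(t)$.

Call the remaining values of $s$ exceptional. They satisfy $1\le C\gamma(s^4+s^{-2})^2$. Let $\phi(t)=\min(1,t/d)^{(d+1)/2}S(t)$. For every $s$,
\[
F_0(t)-F(t\mid s)\le\min\{F_0(t),\,1-F(t\mid s)\}\le e^{Cd(1+s^2)}\phi(t).
\]
For $t\le d$ this follows from the volume bound $F_0(t)\le(Ct/d)^{(d+1)/2}$ and from $S(t)\ge e^{-Cd}$. For $t>d$ it follows from \eqref{eq-shift}, since $\|g_L\|\le s\sqrt d$ gives $\|u-g_L(\mu+u)\|^2\le(1+\ell/2)\|u\|^2+Cs^2d$. By Cauchy--Schwarz, the total loss from exceptional $s$ is thus at most
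\[
C\gamma\phi(t)\,\E\big[e^{Cd(1+s^2)}(s^4+s^{-2})^2;\ s\notin[1/2,2]\big]\le\gamma\phi(t)e^{Cd-cN}.
\]
On the other hand, $q$ is decreasing, so
\[
F_\gamma(t)-F_0(t)\ge\gamma q(t)\,\E\big[\|u\|^2;\|u\|^2\le t\big]\ge\gamma e^{-Cd}\phi(t).
\]
The last step bounds the density of $u$ below by $e^{-Cd}$ on the shell $t'/2\le\|u\|^2\le t'$, where $t'=\min(t,d)$. When $N/d$ is large, the loss is at most $(F_\gamma(t)-F_0(t))/4$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem-switch}
Suppose $\lambda_1=1$ and $H\ge C$. Let
\[
U=\{j:\lambda_j>1-\ell\},\qquad B=\{j:\ell\le\lambda_j\le1-\ell\},
\]
and assume $|B|\ge\ell H$. Let $m\in[0,1]^p$ vanish on $U$ and satisfy
\begin{equation}\label{eq-slack}
\sum_j\psi(b\lambda_j,m_j)\le-\ell bH\qquad\text{for all }0<b<1.
\end{equation}
Put $M=\diag(m)$. Then there is an estimator $\tilde\mu$, using $z$ and at most $CH$ auxiliary variables, such that for all $\mu$ and $\sigma$:
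\begin{enumerate}
\item[(i)] $\|\tilde\mu-\mu\|\st\|u\|$;
\item[(ii)] $\|\tilde\mu-\mu-(I-M)u\|\le C(\|\mu\|+\sigma\zeta)$ for a variable $\zeta\ge0$ with $P(\zeta>y)\le e^{-y^2}$ for $y\ge0$.
\end{enumerate}
If $U=\{1\}$, then $\tilde\mu_1=z_1$ and the other coordinates of $\tilde\mu$ do not depend on $z_1$.
\end{lemma}

\begin{proof}
We use a small $\eta\le\ell/2$ with $1/\eta$ an integer, fixed in Step 3 in terms of $\ell$. The constants $C_0,C_1,C_2$ do not depend on $\eta$. All other constants may, and $H$ is large in terms of them.

\emph{Step 1: the estimator.} Let $J$ be the complement of $U$, and let $d=|B|\in[\ell H,H/\ell]$. Let $s^2$ and $\bar s^2$ be the mean squares of two disjoint groups of $N=\lceil C'H\rceil$ auxiliary variables, with $C'$ large. The mild estimator replaces $z_B$ by $z_B-g_L(z_B)$, with $L^2=4Ks^2d$, and keeps the other coordinates. The linear estimator is $(I-M)z$.

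For $b\in\{\eta,2\eta,\dots,1\}$ and $j\in J$, put $x_j=(b+\eta)\lambda_j\le1-\ell/2$ and $h_j=h(x_j,m_j)$. Define
\[
W_b(z)=W_b^U+W_b^J,\qquad W_b^U=b\|z_U\|^2\,\mathbf 1\{|U|>1\},\qquad W_b^J=\sum_{j\in J}\big(x_j(1-m_j)^2+h_j\big)\frac{z_j^2}{\lambda_j}.
\]
Then $0\le W_b(z)\le C\|z\|^2$. Let $\overline W_b\le CH$ be the mean of $W_b$ under $\cN(0,\Lambda)$. Let $A$ be the event that
\[
\|z_J\|^2\le2\bar s^2H\qquad\text{and}\qquad W_b(z)\le\bar s^2(\overline W_b+\eta H)\ \text{ for all }b\text{ in the grid}.
\]
Use the polar angle of two more auxiliary variables to define an independent \emph{veto} of probability $e^{-c_*H}$, with $c_*>0$ fixed in Step 4. We let $\tilde\mu$ be the linear estimator if $A$ holds and there is no veto, and the mild estimator otherwise.

The last assertion of the lemma is clear. The construction is scale equivariant, so we take $\sigma=1$. Let $\cL=\|u\|^2$, and let $\cL_{\rm mild}$, $\cL_{\rm lin}$ and $\tilde\cL$ be the squared errors of the three estimators. Put $\gamma=\frac12K^{-3}(1+\|\mu_B\|^2/d)^{-2}$. Apply Lemma \ref{lem-mild} with $\xi=u_1$ and add the remaining independent coordinates. This gives
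\begin{equation}\label{eq-gain}
P(\cL_{\rm mild}\le t)\ge P(\cL\le t)+\tfrac12D(t),\qquad D(t)=P\big(t<\cL\le t+\gamma\|u_B\|^2\big).
\end{equation}

\emph{Step 2: the harm done by switching.} Let $\Phi(b)=\sum_{U}b\lambda_j+\sum_Jf(b\lambda_j,m_j)$. This function is $C_0H$-Lipschitz on $[0,1+\ell/2]$. We claim that for all $b\in[0,1]$ and $t\ge0$,
\begin{equation}\label{eq-harm}
P(\cL_{\rm lin}>t,\,A)\le(1+t)^{-1/2}e^{-\eta\|\mu_J\|^2/8}\exp\big(\tfrac12[\Phi(b)-bt+C_1\eta H]\big).
\end{equation}
By rounding up, it suffices to treat $b$ in the grid. Write $\cL_{\rm lin}=\|u_U\|^2+\cL_J$. For scalars,
\[
x((1-m)z-\mu)^2-(z-\mu)^2=\omega m^2z^2-(1-x)((1+\omega m)z-\mu)^2.
\]
Since $x(1-m)^2+h\ge\omega m^2$, subtracting $(x(1-m)^2+h)z^2$ leaves a nonpositive quadratic in $z$. Its leading coefficient is $-(1+h)$. Applying this to $z_j/\sqrt{\lambda_j}$ and integrating, we find for every $\mu$
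\begin{equation}\label{eq-mgf}
\E\exp\big(\tfrac12[(b+\eta)\cL_J-W_b^J]\big)\le\prod_{j\in J}(1+h_j)^{-1/2}.
\end{equation}

Next, for all real $y$,
\begin{equation}\label{eq-top}
\E\big[e^{-W_b^U/2};\|u_U\|^2>y\big]\le CH^{3/2}(1+y_+)^{-1/2}e^{-by/2}.
\end{equation}
This is immediate if $y\le1$ or $U=\{1\}$. Otherwise, since $b\lambda_j\le1$, the density of $u_U$ times $e^{b(\|u_U\|^2-\|z_U\|^2)/2}$ is at most the density of $v\sim\cN(-b\Lambda_U\mu_U,\Lambda_U)$. So the left side is at most $\E[e^{-b\|v\|^2/2};\|v\|^2>y]$. If $y'<\|v\|^2\le y'+1$, then some $v_j^2$ exceeds $y'/|U|$. Conditioning on the other coordinates and summing over $j$ bounds the probability of this event by $C|U|^{3/2}/\sqrt{y'}$. Summing over $y'=y,y+1,\dots$ and using $|U|\le2H$ proves \eqref{eq-top}.

If $\|z_J\|^2\le2\bar s^2H$, then $\cL_J\ge\|\mu_J\|^2/2-2\bar s^2H$, and so
\[
\sqrt{\frac{1+t}{1+(t-\cL_J)_+}}\le\sqrt{1+\cL_J}\le Ce^{\eta\cL_J/4}\le C\exp\Big(\frac{\eta\cL_J}2-\frac{\eta\|\mu_J\|^2}8+\frac{\eta\bar s^2H}2\Big).
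\]
Bound the indicator of the constraint on $W_b$ by $\exp(\frac12[\bar s^2(\overline W_b+\eta H)-W_b])$. Integrate over $z_U$ using \eqref{eq-top} with $y=t-\cL_J$, apply the last display, and then use \eqref{eq-mgf}. The result is
\[
P(\cL_{\rm lin}>t,A)\le CH^{3/2}(1+t)^{-1/2}e^{-bt/2-\eta\|\mu_J\|^2/8}\,\E e^{\bar s^2(\overline W_b+2\eta H)/2}\prod_J(1+h_j)^{-1/2}.
\]
For $C'$ large, the expectation is at most $e^{(\overline W_b+3\eta H)/2}$. Finally $\overline W_b-\sum_J\log(1+h_j)\le\Phi(b+\eta)$ and $CH^{3/2}\le e^{\eta H}$. This proves \eqref{eq-harm}.

\emph{Step 3: large radii.} Put $Y=\cL-u_1^2$ and $\Gamma(b)=-\sum_{j\ge2}\log(1-b\lambda_j)$. Integrating over $u_1$ gives
\begin{equation}\label{eq-D}
D(t)\ge c\gamma(1+t)^{-1/2}\,\E\big[e^{-(t-Y)/2};\ Y\le t,\ \|u_B\|\ge1\big].
\end{equation}
For $b\in[-\eta,1-\eta]$, tilt the law of $u$ by the density $e^{(bY-\Gamma(b))/2}$. Then $Y$ has mean $\Gamma'(b)$ and variance at most $2H/\eta^2$. With $r=3\sqrt H/\eta$, the event $\{|Y-\Gamma'(b)|\le r,\ \|u_B\|\ge1\}$ has tilted probability at least $1/2$. Also, \eqref{eq-slack} gives
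\begin{equation}\label{eq-Phi}
\Phi(b)\le\Gamma(b)+\log(1/\eta)-\ell bH\qquad(0<b\le1-\eta).
\end{equation}
Let $t\ge t_0:=\Gamma'(-\eta)+r$. There are two cases.

Suppose $t=\Gamma'(b)+r$ for some $b\in[-\eta,1-\eta]$. Then the expectation in \eqref{eq-D} is at least $\frac12e^{-2r}e^{(\Gamma(b)-bt)/2}$. We use \eqref{eq-harm} and \eqref{eq-Phi} at $b'=\max(b,\sqrt\eta)$. Since $\Gamma''\le4H$ on $[-\eta,\sqrt\eta]$ and $t\ge\Gamma'(b)$, we have $\Gamma(b')-b't\le\Gamma(b)-bt+8\eta H$.

Suppose instead that $t>\Gamma'(1-\eta)+r$. Then the expectation in \eqref{eq-D} is at least $\frac12e^{(\Gamma(1-\eta)-t)/2}$. We use \eqref{eq-harm} at $b=1$, the bound $\Phi(1)\le\Phi(1-\eta)+C_0\eta H$, and \eqref{eq-Phi} at $1-\eta$.

In both cases
\[
P(\cL_{\rm lin}>t,A)\le C\gamma^{-1}e^{-\eta\|\mu_J\|^2/8}\exp\big(2r+\tfrac12(C_2\eta-\ell\sqrt\eta)H\big)\,D(t).
\]
Fix $\eta$ so that $C_2\eta\le\ell\sqrt\eta/2$. As $B\subseteq J$, the factor $\gamma^{-1}e^{-\eta\|\mu_J\|^2/8}$ is bounded. So for large $H$ the right side is at most $D(t)/2$. By \eqref{eq-gain},
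\[
P(\tilde\cL>t)\le P(\cL_{\rm mild}>t)+P(\cL_{\rm lin}>t,A)\le P(\cL>t).
\]

\emph{Step 4: small radii.} Let $0<t<t_0$ and $F(t)=P(\cL\le t)$. Since $\Gamma'(-\eta)\le H-\eta\ell^3H/2$, we have $t_0\le(1-c)H$. The lower tail bound $F(H-2\sqrt{Hy})\le e^{-y}$ of \cite[Lemma 1]{lm} gives $F(t_0)\le e^{-cH}$, while $F(2H)\ge1/2$. Marginals of log-concave functions are log-concave \cite{prekopa}, so $F$ is log-concave. It follows that $F(t-1)\le e^{-c}F(t)$.

Size-biasing a $\chi^2_1$ variable gives a $\chi^2_3$ variable. Hence for $j\in B$, with an independent $\chi_2^2$,
\[
\E[u_j^2/\lambda_j;\ \cL\le t]=P(\cL+\lambda_j\chi^2_2\le t)\le(1-c_1)F(t)
\]
for a constant $c_1\in(0,1)$. Let $v=c_1\gamma/2$. A change of variables and Jensen's inequality give
\[
P(\cL-v\|u_B\|^2\le t)=\E\Big[(1-v)^{-d/2}\exp\Big(-\frac{v}{2(1-v)}\sum_{j\in B}\frac{u_j^2}{\lambda_j}\Big);\ \cL\le t\Big]\ge e^{c_1vd/4}F(t).
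\]
The left side is at most $F(t)+D(t)$. By \eqref{eq-gain} and the arithmetic--geometric mean inequality,
\begin{equation}\label{eq-low}
P(\cL_{\rm mild}\le t)\ge e^{c_2\gamma H}F(t).
\end{equation}

If $\|\mu_B\|^2\le64H$, then $\gamma\ge\gamma_0:=\frac12K^{-3}(1+64/\ell)^{-2}$. We set $c_*=c_2\gamma_0$. The veto alone then gives $P(\tilde\cL\le t)\ge e^{-c_*H}P(\cL_{\rm mild}\le t)\ge F(t)$.

If $\|\mu_B\|^2>64H$, the events $\cL_{\rm mild}\le t$ and $A$ together force $\|\mu_B\|\le\sqrt H+\bar s\sqrt{2H}$, and hence $\bar s^2\ge\|\mu_B\|^2/(4H)\ge16$. This last event is independent of $\cL_{\rm mild}$, and has probability at most $e^{-\|\mu_B\|^2}$ when $N\ge16H$. Thus
\[
P(\tilde\cL\le t)\ge\big(1-e^{-\|\mu_B\|^2}\big)e^{c_2\gamma H}F(t)\ge F(t)
\]
for large $H$, because $\gamma$ decays only polynomially in $\|\mu_B\|$. This proves (i).

\emph{Step 5: accuracy.} The vector in (ii) equals $-M\mu$ when the linear estimator is used. Otherwise its norm is at most $2\|u\|+\|\mu\|$.

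Each $\sqrt{W_b}$ is a seminorm bounded by $C\|\cdot\|$, and $(\overline W_b+\eta H)^{1/2}-\overline W_b^{1/2}\ge c\sqrt H$. If $\|\mu\|^2\le c_3H$ with $c_3$ small, concentration of these seminorms, of $\|z_J\|$ and of $\bar s$ shows that the mild estimator is used with probability at most $e^{-cH}$. Then
\[
P(\|u\|>y,\ \text{mild is used})\le\min\big\{e^{-cH},e^{-(y-\sqrt H)_+^2/2}\big\}\le e^{-c'y^2}.
\]
If $\|\mu\|^2>c_3H$, then $\|u\|\le C\|\mu\|+(\|u\|-\sqrt H)_+$. In both cases (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
By rescaling $\Lambda$, $\sigma$ and the auxiliary variables we may take $\rho_i=1$. Our estimators are scale equivariant, so we also take $\sigma=1$. We prove the bound in (b), then (a), then (c), and finally the sharpness of $\beta^\star$.

\emph{The bound in (b).} By convexity in $\omega$, there is $c_\beta>0$ such that $\psi(x,1)\le-c_\beta x$ for $0\le x\le\beta$. Let $\ell=\min(\beta/2,1-\beta,c_\beta/2,1/4)$. For $r\ge0$ form the blocks
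\[
I_r=\{j:\ \beta/2<2^r\lambda_j\le\beta\}.
\]
For a block larger than a suitable constant, apply Lemma \ref{lem-switch} to the vector $2^{r/2}z_{I_r}$, preceded by a fictitious coordinate with mean $0$ and variance $1$. Take $m=1$ on the block. Here $U=\{1\}$, so the fictitious coordinate is never used. If $H'\ge2$ is the trace of this subproblem, the left side of \eqref{eq-slack} is at most $-c_\beta b(H'-1)\le-\ell bH'$, and $|B|\ge H'-1\ge\ell H'$. So the lemma applies. We use disjoint auxiliary variables for different blocks, at most $Cn_i$ in all. On all other coordinates we keep $z_j$.

If $Z_r$ is the squared error on a treated block, the lemma gives
\[
Z_r+2^{-r}\xi^2\st\|u_{I_r}\|^2+2^{-r}\xi^2.
\]
By \eqref{eq-levy}, $\xi^2$ has the law of $2^{-r}\xi^2$ plus an independent nonnegative variable. Adding independent variables preserves $\st$, so $Z_r+u_1^2\st\|u_{I_r}\|^2+u_1^2$. The blocks are independent of one another and of $u_1$. Replacing them one at a time shows that the estimator is safe.

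The untreated coordinates have total variance at most $H_\beta+C\sum_r2^{-r}$. By (ii), the error on the treated ones has norm at most $C\Delta+C(\sum_r2^{-r}\zeta_r^2)^{1/2}$. Since $\E e^{\zeta_r^2/2}\le2$, Jensen's inequality gives $\E\exp(\frac14\sum_r2^{-r}\zeta_r^2)\le2$. Markov's inequality and Gaussian concentration now give the bound.

\emph{Part (a).} It suffices to prove \eqref{eq-main} with $3\varepsilon$ in place of $\varepsilon$. Choose $\ell\le\varepsilon^2/32$ such that $4\sqrt{\ell(3+\log(1/\ell))}\le\varepsilon^2/64$. Define $U$ and $B$ as in Lemma \ref{lem-switch}, and let $m^*$ solve \eqref{eq-opt}.

The constraint at $b=1-\ell$ gives $\sum_jf(b\lambda_j,m_j^*)\le H\log(1/\ell)$, by convexity of $-\log(1-b\lambda)$ in $\lambda$. Every term is nonnegative. For $j\in U$ we have $\omega\ge1/(4\ell)$, so $f\ge h/2-1\ge(m_j^*)^2/(8\ell)-3/2$. Since $|U|\le2H$, Cauchy--Schwarz gives
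\begin{equation}\label{eq-U}
\sum_{j\in U}m_j^*\le\varepsilon^2H/64.
\end{equation}

If $H$ is below the constant of Lemma \ref{lem-switch}, or if $V\ge(1-3\varepsilon)H$, then least squares itself satisfies the claim. If $|B|<\ell H$, then
\[
H_{1/2}\le\sum_U\lambda_j+|B|\le V+2\sum_Um_j^*+\ell H\le V+\varepsilon H,
\]
and we use (b) with $\beta=1/2$.

In the remaining case, let $m_j^\circ=\mathbf 1\{\lambda_j\le1/2\}$. We have $\psi(x,0)\le-x^2/2$, and $\psi(x,1)\le-x/3$ for $x\le1/2$. Hence $\sum_j\psi(b\lambda_j,m^\circ_j)\le-b^2H/4$. Set $m=(1-\varepsilon)m^*+\varepsilon m^\circ$ off $U$, and $m=0$ on $U$. By convexity, \eqref{eq-U}, and the inequality $f(x,0)\le f(x,m')+2xm'$,
\[
\sum_j\lambda_j(1-m_j)^2\le V+2\varepsilon H\le(1-\varepsilon)H,\qquad
\sum_j\psi(b\lambda_j,m_j)\le-\frac{\varepsilon b^2H}4+\frac{\varepsilon^2bH}{32}.
\]
The second bound gives \eqref{eq-slack} for $b\ge\varepsilon/4$. For $b<\varepsilon/4$ we use $\psi(x,m')\le x(1-m')^2-x+2x^2$, valid for $x\le1/2$ and $m'\in[0,1]$. With the first bound, it shows that the sum is at most $-\varepsilon bH+2b^2H\le-\varepsilon bH/2$.

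So Lemma \ref{lem-switch} applies and gives a safe estimator. Its part (ii), with Gaussian concentration for $\|(I-M)u\|$, gives \eqref{eq-main}.

\emph{Part (c).} Before rescaling, $z=G(\bar y-X\theta^0)$ for a matrix $G$ whose rows lie in the range of $X$, with $GG^T=\Lambda$. Restrict to the submodel $X\theta^\star=X\theta^0+G^T\Lambda^{-1}\mu$. In it, the component of $\bar y$ orthogonal to the rows of $G$ is independent of $z$, and its law does not depend on $\mu$. Average the estimator over this component and over any randomization. By safety and Jensen's inequality, we obtain a function $\tilde\mu(z)$ with no larger quadratic risk such that
\[
\E_\mu e^{b\|\tilde\mu-\mu\|^2/2}\le\prod_j(1-b\lambda_j)^{-1/2}\qquad\text{for all }\mu\text{ and }0<b<1.
\]
Define $m_j$ by $\E_0[\tilde\mu_jz_j]=\lambda_j(1-m_j)$. By Cauchy--Schwarz, $\E_0\tilde\mu_j^2\ge\lambda_j(1-m_j)^2$.

Fix $b$, and put $x_j=b\lambda_j$, $\omega_j=x_j/(1-x_j)$ and $h_j=h(x_j,m_j)$. Let $Q$ be the joint law of $(z,\mu)$ obtained by drawing $z,z'$ independently from $\cN(0,\Lambda)$ and setting
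\[
\mu_j=a_j\Big(r_jz_j+\sqrt{1-r_j^2}\,z_j'\Big),\qquad r_j=\sqrt{\frac{h_j}{1+h_j}},\qquad a_j=r_j(1+\omega_jm_j).
\]
By \eqref{eq-id}, $a_j=0$ only if $r_j=0$. So, given $\mu$, the $z_j$ are independent Gaussians with variances $(1-r_j^2)\lambda_j$. Therefore
\begin{align*}
2\,\E_Q\mathrm{KL}\big(Q_{z|\mu}\,\|\,\cN(\mu,\Lambda)\big)&=\sum_j\big[a_j^2-2a_jr_j-\log(1-r_j^2)\big],\\
b\,\E_Q\|\tilde\mu(z)-\mu\|^2&\ge\sum_jx_j\big[(1-m_j)^2-2(1-m_j)a_jr_j+a_j^2\big].
\end{align*}
Apply the Donsker--Varadhan inequality $\E_{P'}Z-\mathrm{KL}(P'\|P)\le\log\E_Pe^Z$ conditionally on $\mu$. It shows that the second line minus the first is at most $-\sum_j\log(1-x_j)$. By \eqref{eq-id}, the $j$th term of the difference of the right sides is
\[
x_j(1-m_j)^2+r_j^2(1-x_j)(1+\omega_jm_j)^2+\log(1-r_j^2)=f(x_j,m_j).
\]
Thus $m$ satisfies the constraints of \eqref{eq-opt}, except that it may lie outside $[0,1]^p$. Clipping $m_j$ to $[0,1]$ increases neither $(1-m_j)^2$ nor $h(x,m_j)$, because $h(x,0)=0$ and $h(x,\cdot)$ is nondecreasing on $[0,\infty)$. Hence $\E_0\|\tilde\mu\|^2\ge V$.

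\emph{Sharpness of $\beta^\star$.} Consider the spectrum $(1,\beta,\dots,\beta)$ with $d$ copies of $\beta\in(0,1)$. Up to scale it arises, for any $T\ge d+2$, from $X_1=[e_1\cdots e_{d+1}]$ and $X_2=\sqrt{1-\beta}\,e_1+\sqrt\beta\,e_{d+2}$. With $\omega=\beta/(1-\beta)$, let $m_\beta>0$ be the largest $m\in[0,1]$ such that $\omega m^2\le2\log(1+\omega m)$. We claim that
\begin{equation}\label{eq-limit}
V/H\longrightarrow(1-m_\beta)^2\qquad(d\to\infty).
\end{equation}
The point $(0,m_\beta,\dots,m_\beta)$ is feasible, since the right side of \eqref{eq-psi} is convex in $\omega$ and vanishes at $\omega=0$. This gives the upper bound, and settles the case $m_\beta=1$.

Let $m_\beta<1$. Then $\omega m_\beta^2=2\log(1+\omega m_\beta)\ge2\omega m_\beta/(1+\omega m_\beta)$, so $(1+\omega m_\beta)^2\ge1+2\omega$. By \eqref{eq-psi}, $\psi(\beta,m_\beta)=0$. Since $\psi(\beta,0)<0$, convexity gives $\psi(\beta,m)>0$ for $m>m_\beta$. Now let $\bar m$ be the average of the last $d$ coordinates of an optimal point. By convexity and $f\ge0$, we have $V\ge d\beta(1-\bar m)^2$ and $d\,\psi(b\beta,\bar m)\le-\log(1-b)$ for all $b\in(0,1)$. Letting $d\to\infty$ and then $b\to1$ shows that every limit point of $\bar m$ is at most $m_\beta$. This proves \eqref{eq-limit}.

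If $\beta>\beta^\star$, then $m_\beta<1$, so by (c) the risk of a safe estimator at $\theta^0$ grows linearly in $d$. But $H_\beta=1$, so the bound in (b) would keep this risk bounded.
\end{proof}

\section{Examples}

\textbf{One confounded feature.} In the design just used, one feature of the source is correlated with a second source, and $\rho_i=1/\beta$. Take $\rho_i=2$ and $\delta\le0.1$. The bound of \cite{wk} on $T\cdot\mathrm{RMSE}^2$ has order $\sigma^2n_i\log(1/\delta)$, and the true quantile for least squares has order $\sigma^2(n_i+\log(1/\delta))$. Part (b) and safety together give the order
\[
\min\{\Delta^2,\ \sigma^2n_i\}+\sigma^2\log(1/\delta).
\]
For other values of $\beta$, \eqref{eq-limit} gives the limiting fraction of the risk at the reference that cannot be removed safely:
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
$\beta$ & $\le\beta^\star$ & $0.8$ & $0.9$ & $0.99$\\
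\hline
$(1-m_\beta)^2$, rounded & $0$ & $0.02$ & $0.12$ & $0.55$\\
\hline
\end{tabular}
\end{center}

\textbf{Decaying spectra.} If $\lambda_j=\rho_ij^{-a}$ with $0<a<1$, then $H$ has order $\rho_in_i^{1-a}$, while $H_{1/2}\le2^{1/a}\rho_i$. Again the number of features disappears from \eqref{eq-main}.

\textbf{Equal eigenvalues.} If all $\lambda_j$ are equal, letting $b\to1/\rho_i$ in \eqref{eq-opt} forces $m=0$. Then $V=H$, in agreement with the admissibility theorem of \cite{bh}.

\section{Conclusion and discussion}

Prior information can reduce the error of contextually supervised source separation by an unbounded factor while every error quantile stays at or below that of least squares. The program \eqref{eq-opt} measures how much is possible for each design. The gain is necessarily local, since least squares is minimax.

Our constants are large, and the estimator was designed for the proof. It would be useful to find a smooth, practical rule with the same guarantees. Other open questions are the best dependence on $\Delta$, the behavior at $\beta=\beta^\star$, and what replaces \eqref{eq-opt} when the noise is not Gaussian.

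\begin{thebibliography}{99}
\bibitem{anderson} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6, 1955.
\bibitem{bickel} P.~J. Bickel. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In \emph{Recent Advances in Statistics}. Academic Press, 1983.
\bibitem{bh} L.~D. Brown and J.~T. Hwang. Universal domination and stochastic domination: U-admissibility and U-inadmissibility of the least squares estimator. \emph{Ann. Statist.}, 17, 1989.
\bibitem{bl} L.~D. Brown and M.~G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.}, 24, 1996.
\bibitem{ct} L.~Cavalier and A.~B. Tsybakov. Sharp adaptation for inverse problems with random noise. \emph{Probab. Theory Related Fields}, 123, 2002.
\bibitem{hl} J.~L. Hodges and E.~L. Lehmann. The use of previous experience in reaching statistical decisions. \emph{Ann. Math. Statist.}, 23, 1952.
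\bibitem{hkz} D.~Hsu, S.~M. Kakade, and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, 17, 2012.
\bibitem{hwang} J.~T. Hwang. Universal domination and stochastic domination: estimation simultaneously under a broad class of loss functions. \emph{Ann. Statist.}, 13, 1985.
\bibitem{hc} J.~T. Hwang and G.~Casella. Minimax confidence sets for the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 10, 1982.
\bibitem{js} W.~James and C.~Stein. Estimation with quadratic loss. In \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, 1961.
\bibitem{lm} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28, 2000.
\bibitem{mt} C.~F. Manski and A.~Tetenov. Statistical decision theory respecting stochastic dominance. arXiv:2308.05171, 2023.
\bibitem{mpst} X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz. Monotone additive statistics. \emph{Econometrica}, 92, 2024.
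\bibitem{pst} L.~Pomatto, P.~Strack, and O.~Tamuz. Stochastic dominance under independent noise. \emph{J. Political Economy}, 128, 2020.
\bibitem{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.
\bibitem{sato} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\bibitem{wk} M.~Wytock and J.~Z. Kolter. Contextually supervised source separation with application to energy disaggregation. arXiv:1312.5023, 2013.
\end{thebibliography}

\end{document}
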